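# LOWER BOUNDS FOR NARROW-NEIGHBOURHOOD INTERIOR-POINT ALGORITHMS ON EVERY INDECOMPOSABLE CONSTRAINT MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be any real $m\times n$ matrix of rank $m$ that does not decompose into independent blocks. We construct a right-hand side, costs and finite variable bounds for which a path-following algorithm needs $\Omega\big(\sqrt{(n-m)/\log n}\big)$ iterations to reduce the barrier parameter $\mu$ by a constant factor. The algorithm is assumed to keep all complementarity products within a constant factor of $\mu$, and to enlarge no slack by more than a constant factor per iteration. Its directions and step sizes are otherwise arbitrary. Hence, for such algorithms and $n-m=\Omega(n)$, the classical $O(\sqrt n)$ bound is sharp up to a factor $O(\sqrt{\log n})$ for each indecomposable matrix separately. For problems in standard form and every matrix, we also determine within a factor $\sqrt2$ the largest gap reduction that is always safe in one full-Newton step from the central path.

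**Mathematics Subject Classification.** 90C05, 90C51, 90C60.

**Keywords.** Linear programming, interior-point methods, search direction, iteration lower bound, connected matroid.

## 1. Introduction

Let $A$ be a real $m\times n$ matrix of rank $m<n$. We study the linear program in standard form

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{LP}$$

and the program with bounded variables

$$\min\{c^Tx:\ Ax=b,\ l\le x\le u\}.\tag{BLP}$$

Path-following interior-point methods reduce the duality gap of these problems by a constant factor in $O(\sqrt n)$ iterations [18].

Many search directions have been proposed for such methods. Some come from kernel functions [3], and others from the algebraic transformations of the centering equation due to Darvay [6] and to Darvay and Takács [7]. Zaoui, Benterki, Kraria and Raouache [19] used the latter technique with $\psi(t)=t^{7/4}$. Their analysis takes the barrier update parameter $\theta=1/(10\sqrt n)$. Their larger experiments take $\theta=0.7$ and stop within 26 iterations for $n$ up to 2000.

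One may therefore hope that a well-chosen direction provably beats $\sqrt n$, at least on the structured matrices met in applications. Structure does help in related settings. The number of steps needed along the entire central path can be bounded in terms of $A$ alone [2, 5, 16]. Vladu [17] proved that the ordinary logarithmic barrier method needs only $\widetilde O(n^{1/3})$ iterations for nonnegative quadratic programs whose Hessian is an M-matrix.

The known lower bounds leave this hope open, because they design the constraint matrix. Todd and Ye [15] obtained $\Omega(n^{1/3})$ iterations for a class of long-step methods. Deza, Nematollahi and Terlaky [8] came within logarithmic factors of $\sqrt n$ using Klee–Minty cubes with many redundant constraints; see also [13]. The exponential lower bounds of [1] also use special matrices.

In this paper the matrix is prescribed. Suppose that $A$ is indecomposable. We show that some instance of (BLP) with this matrix requires

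$$\Omega\left(\sqrt{\frac{n-m}{\log n}}\right)$$

iterations for a constant-factor reduction of $\mu$ (Theorem 4.7). The bound applies to every method whose complementarity products stay within a constant factor of $\mu$ and whose slacks grow by at most a constant factor per step. When $n-m=\Omega(n)$, no such method can lower the exponent $1/2$ by exploiting sparsity, total unimodularity or any other property of an indecomposable matrix. Wide neighbourhoods, which are allowed in [15], and reweighted central paths [11] are outside this result.

For (LP) we prove a one-step result without the logarithm. For every indecomposable $A$, the threshold for the relative gap reduction of a safe full-Newton step from the central path lies between $2/(1+\sqrt n)$ and $2/(1+\sqrt{(n+1)/2})$ (Theorem 4.9).

As in [8], the main proof uses many constraints to push the central path through a sequence of sharp turns. We cannot add constraints, so both the pushing part and the turning part must be found inside $A$. For this we use the path argument of Gyárfás [10] and the induced-tree method of Fox, Loh and Sudakov [9].

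Section 2 fixes the notation, and Section 3 describes the class of algorithms. Section 4 contains the proofs. Section 5 gives examples, and Section 6 concludes.

## 2. Classical Newton direction and the blocks of $A$

Products and quotients of vectors are coordinatewise, and $e$ is the all-one vector. A primal-dual point of (BLP) satisfies

$$Ax=b,\qquad A^Ty+s-t=c.$$

Its *slacks* are $\bar x=(x-l,\,u-x)$ and its *multipliers* are $\bar s=(s,t)$. It is strictly feasible if $\bar x,\bar s>0$. For (LP) we put $\bar x=x$, $\bar s=s$ and $t=0$. The dual equation says that

$$c-s+t\ \perp\ \ker A.\tag{1}$$

The $\mu$-center is the strictly feasible point with $\bar x\bar s=\mu e$. For (BLP) it exists for every $\mu>0$ as soon as some feasible $x$ satisfies $l<x<u$. A Newton-type direction solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s-\Delta t=0,\qquad \bar s\,\Delta\bar x+\bar x\,\Delta\bar s=r.\tag{2}$$

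The classical direction has $r=\mu e-\bar x\bar s$.

In (BLP) we may translate a variable or multiply it by a nonzero number. A negative factor exchanges its two bounds. These substitutions preserve the products $\bar x_i\bar s_i$ and the ratios of slacks at different points, so we use them freely.

Fix a basis $B$ of $A$ with complement $N$, and write

$$\ker A=\{x:\ x_B=Gx_N\}.$$

Let $\Gamma$ be the bipartite graph on $B\cup N$ in which a *basic* vertex $i$ and a *nonbasic* vertex $j$ are adjacent when $G_{ij}\ne0$. Its components are the *blocks* of $A$. They are the connected components of the column matroid, so they do not depend on $B$ [14]. The matrix is *indecomposable* if it has only one block. Both linear programs, and the system (2), separate over the blocks.

A vertex set $U$ is called connected if it induces a connected subgraph. Put $\nu(U)=|U\cap N|$ and

$$n_*=\max_{U\text{ a block}}|U|,\qquad d=\max_{U\text{ a block}}\nu(U).$$

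An indecomposable matrix has $n_*=n$ and $d=n-m$. Finally, define

$$W_U=\Big\{f\in\mathbb R^U:\ f_i=\sum_{j\in U\cap N}G_{ij}f_j\ \text{ for } i\in U\cap B\Big\}.$$

Its orthogonal complement consists of the vectors $g$ with $g_j=-\sum_{i\in U\cap B}G_{ij}g_i$ for all $j\in U\cap N$.

## 3. General search directions

Put $v=\sqrt{\bar x\bar s/\mu}$. The directions of [3, 6, 7, 19] solve (2) with $r=\mu\,v\,p(v)$ for a univariate function $p$. The direction of [19] has

$$p(v)=\frac{8v\,(1-v^{7/4})}{7\,(2v^{7/4}-1)}.\tag{3}$$

Our main lower bound does not depend on a formula for the direction. For $0<\gamma<1$, let $\mathcal N(\gamma,\mu)$ be the set of strictly feasible points with

$$\gamma\mu e\le\bar x\bar s\le\gamma^{-1}\mu e.$$

### 3.1. The algorithm prototype

We normalize the initial barrier parameter to $1$, which amounts to scaling $c$.

> **Path-following algorithm for (BLP)**
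>
> **Input:** a width $\gamma\in(0,1)$, a growth factor $\Lambda\ge1$, and a point of $\mathcal N(\gamma,1)$.
>
> **begin**
> - set $\mu=1$;
> - **while** $\mu>\gamma^2/4$ **do**
>   - choose $\mu_+\in(0,\mu]$ and a point of $\mathcal N(\gamma,\mu_+)$ with $\bar x_+\le\Lambda\bar x$;
>   - move to this point and set $\mu=\mu_+$;
>
> **end**

The choices may use all the data and unlimited computation. The next lemma shows that the usual steps satisfy the growth condition.

**Lemma 3.1.** *Consider a step from a point of $\mathcal N(\gamma,\mu)$ to a strictly feasible point.*

1. *If $\bar s\Delta\bar x+\bar x\Delta\bar s\le\Lambda_0\mu e$ with $\Lambda_0\ge0$, then $\bar x_+\le(2+\Lambda_0/\gamma)\bar x$.*
2. *If all products at the midpoint of the step are at most $\mu/\gamma$, then $\bar x_+\le4\gamma^{-2}\bar x$.*

**Proof.** In the first case,
$$\bar s\bar x_+\le\bar s\bar x_++\bar x\bar s_+\le2\bar x\bar s+\Lambda_0\mu e.$$
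In the second case, $\bar s\bar x_+\le(\bar x+\bar x_+)(\bar s+\bar s_+)\le4\mu e/\gamma$. Use $\mu e\le\bar x\bar s/\gamma$ and divide by $\bar s$. ∎

Thus, provided that the iterates stay in the neighbourhood, the prototype includes full or damped classical Newton steps and the predictor-corrector method of [12]. It includes full or damped steps along any direction for which $v\,p(v)$ is bounded above on $[\sqrt\gamma,\infty)$, such as (3) with $\gamma\ge1/2$. It also includes every method whose steps are line segments inside the neighbourhood with nonincreasing $\mu$.

## 4. Analysis of the algorithm

We look for two large sets of variables that interact through a single vertex of $\Gamma$. The first set will force one linear function of $x$ to be of order $\mu$ times the size of the set. The second will carry a chain of switches that must turn on in order as this function decreases.

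### 4.1. Structures inside a block

We begin with a sign pattern. It corresponds to the classical fact that the affine hyperplane arrangement of a connected matroid has a bounded region [4, 20]. We give a direct proof.

**Lemma 4.1.** *Let $U$ be connected, $|U|\ge2$ and $z\in U$. There exist $f\in W_U$ and $g\in W_U^\perp$ with $f_z=1$, $g_z=-1$ and $f_jg_j>0$ for all $j\ne z$.*

**Proof.** It suffices to obtain $f_zg_z<0$ and $f_jg_j>0$ for $j\neq z$, and then to pass to $f/f_z$ and $-g/g_z$.

Build $U$ from $z$ by adding one vertex at a time, keeping the set connected. For two adjacent vertices, both spaces are lines spanned by vectors without zero entries. Orthogonality makes the two products opposite, and we choose the sign of $g$.

Suppose that a nonbasic vertex $j$ is added. The basic entries of $g$ are free parameters, and $j$ has a basic neighbour in the current set. A small perturbation therefore makes the new entry $g_j$ nonzero and preserves the old signs. Give $f_j$ a small value with the sign of $g_j$. This changes the basic entries of $f$ only slightly, so their signs are preserved too. When a basic vertex is added, exchange the roles of $f$ and $g$. ∎

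A *$\tau$-split* consists of a vertex $z$ and disjoint sets $U_1,U_2$ not containing $z$ such that:

- no edge joins $U_1$ to $U_2$;
- $U_1\cup\{z\}$ and $U_2\cup\{z\}$ are connected;
- $\nu(U_1)\ge\tau$ and $\nu(U_2)\ge\tau$.

From now on we put

$$\ell=\lceil\log_2n\rceil,\qquad \tau=\Big\lfloor\frac d{4\ell+9}\Big\rfloor.\tag{4}$$

The following lemma supplies the two sets of variables.

**Lemma 4.2.** *If $\tau\ge1$, then $\Gamma$ has a $\tau$-split.*

**Proof.** Restrict $\Gamma$ to a block with $d$ nonbasic vertices, and suppose that there is no $\tau$-split. Call a set $C$ *heavy* if $\nu(C)\ge\tau$.

Two disjoint connected sets $C_1,C_2$ with no edge between them cannot both be heavy. Otherwise, let $a_1,\dots,a_k$ be the inner vertices of a shortest path from $C_1$ to $C_2$. Then $z=a_1$, $U_1=C_1$ and $U_2=C_2\cup\{a_2,\dots,a_k\}$ form a split. Hence every induced subgraph has at most one heavy component.

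*Step 1: an induced path.* We use the argument of Gyárfás [10]. Let $C_0$ be the whole block and let $q_1$ be any of its vertices. Suppose that $q_1,\dots,q_k$ is an induced path and that $q_k$ has a neighbour in $C_{k-1}$. Delete the path and all its neighbours from the block. If no heavy component remains, stop. Otherwise call the heavy component $C_k$.

By uniqueness $C_k\subseteq C_{k-1}$, and the inclusion is strict because $q_k$ has a neighbour in $C_{k-1}$. So some $q_{k+1}\in C_{k-1}\setminus C_k$ has a neighbour in $C_k$. This vertex was deleted at stage $k$ but not at stage $k-1$, and it is not $q_k$. It is therefore adjacent to $q_k$ and extends the induced path.

The process ends with an induced path $Q$. Call the components left after deleting $Q$ and its neighbours *pieces*. No piece is heavy. Also $\nu(Q)\le2\tau$, since otherwise $Q$ contains a split.

*Step 2: halving a set of neighbours.* Fix one side of the bipartition. Let $Y$ be the set of vertices on that side which lie outside $Q$ and have a neighbour on $Q$. There are no edges inside $Y$. For $Y'\subseteq Y$, let $R(Y')$ be the union of $Y'$ and all pieces with a neighbour in $Y'$.

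For $y\in Y$ we have $\nu(R(\{y\}))\le3\tau$. Otherwise the pieces adjacent to $y$, none of which is heavy, could be divided into two heavy groups. This would give a split at $y$.

Now let $Y'\subseteq Y$ consist of neighbours of one vertex $q\in Q$, and partition it into halves $Y_1,Y_2$. No edge joins $R(Y_1)\setminus R(Y_2)$ to $R(Y_2)\setminus R(Y_1)$, and each of these sets is connected once $q$ is added. One of them is therefore not heavy, which gives

$$\nu(R(Y_1\cup Y_2))\le\max\{\nu(R(Y_1)),\nu(R(Y_2))\}+\tau.\tag{5}$$

After at most $\ell$ halvings we obtain $\nu(R(Y'))\le(\ell+3)\tau$.

*Step 3: halving the path.* Cut a subpath of $Q$ into consecutive halves $Q_1,Q_2$, and let $z$ be the last vertex of $Q_1$. Let $Y_k$ now be the set of vertices of $Y$ with a neighbour on $Q_k$. Put

$$U_1=(Q_1\setminus\{z\})\cup\big(R(Y_1)\setminus R(Y_2)\big),\qquad U_2=Q_2\cup\big(R(Y_2)\setminus R(Y_1)\big).$$

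A piece in $U_1$ has a neighbour in $Y_1\setminus Y_2$ and none in $Y_2$, and symmetrically for $U_2$. Since $Q$ is induced, no edge joins $U_1$ to $U_2$. Each set is connected once $z$ is added. Thus (5) holds again. After at most $\ell$ halvings, Step 2 yields $\nu(R(Y))\le(2\ell+3)\tau$.

Every vertex outside $Q$ belongs to $R(Y)$ for at least one of the two sides. Consequently

$$d\le2\tau+2(2\ell+3)\tau=(4\ell+8)\tau,$$

which contradicts (4). ∎

The next lemma is due to Fox, Loh and Sudakov [9]. We include a short proof.

**Lemma 4.3.** *Let $S_1,\dots,S_k$ be nonempty subsets of a finite set $Y$, and let $a\in\mathbb R^k$ be nonnegative. Then*

$$\Phi(a):=\max_{Y'\subseteq Y}\ \sum_{i:\,|S_i\cap Y'|=1}a_i\ \ge\ \|a\|_2.$$

**Proof.** We use induction on $|Y|+k$, the case $k=0$ being trivial. An index with $a_i=0$ can be dropped. So can an element $y$ for which no $S_i$ equals $\{y\}$.

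If neither reduction applies, fix $y\in Y$ and put $\varepsilon=\min\{a_i:y\in S_i\}$. Obtain $a'$ by subtracting $\varepsilon$ from every $a_i$ with $y\in S_i$. Since $a'$ has a zero entry, $\Phi(a')\ge\|a'\|_2$.

Some maximizer $Y'$ for $a'$ counts an index $i$ with $y\in S_i$. Indeed, if it counts none, adding $y$ to $Y'$ loses no counted index and gains one with $S_i=\{y\}$. Hence $\Phi(a)\ge\Phi(a')+\varepsilon$. The choice $Y'=\{y\}$ shows that $\sum_{i:\,y\in S_i}a_i\le\Phi(a)$. Therefore

$$(\Phi(a)-\varepsilon)^2\ge\|a'\|_2^2\ge\|a\|_2^2-2\varepsilon\Phi(a)+\varepsilon^2,$$

which is the claim. ∎

We now adapt the induced-tree theorem of [9] so that only nonbasic vertices are counted.

**Lemma 4.4.** *Let $z\notin U$ and let $U\cup\{z\}$ be connected. There is a set $T\subseteq U$ such that $T\cup\{z\}$ induces a tree and $\nu(T)\ge\sqrt{\nu(U)}$.*

**Proof.** We use induction on $|U|$, and may assume that $w=\nu(U)\ge1$. Let $Y$ be the set of neighbours of $z$ in $U$. If $\nu(Y)\ge\sqrt w$, take $T=Y$.

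Otherwise let $C_1,\dots,C_k$ be the components of $U\setminus Y$. Apply Lemma 4.3 with $a_i=\sqrt{\nu(C_i)}$, where $S_i$ is the set of neighbours of $C_i$ in $Y$. Let $Y'$ be a maximizer. It is nonempty because $\nu(Y)<w$.

For each $C_i$ with exactly one neighbour in $Y'$, apply the induction hypothesis with that neighbour as the root. Let $T$ be the union of $Y'$ and the resulting sets. Then $T\cup\{z\}$ induces a tree, and

$$\nu(T)\ge\nu(Y')+\sqrt{w-\nu(Y)}.$$

If $z$ is nonbasic, then $\nu(Y)=0$ and we are done. If $z$ is basic, the right-hand side is at least $1+\sqrt{w-\sqrt w}\ge\sqrt w$. ∎

### 4.2. A model problem

Put

$$K=\left\lfloor\frac\gamma4\sqrt{\frac\tau{\Lambda+1}}\right\rfloor,\tag{6}$$

and assume that $K\ge1$. Take a $\tau$-split and apply Lemma 4.4 to $U_2$ and $z$. By removing leaves, arrange that $\nu(T)=K$ and that every basic vertex of the tree, rooted at $z$, has a child.

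The model has the variables $U=U_1\cup\{z\}\cup T$ and the equations of $W_U$. Some of its variable bounds will be infinite. Set

$$\rho=|U_1|\ge\tau,\qquad \eta=\frac1{4K},\qquad h=\frac{4K}\gamma,\qquad D=(\Lambda+1)h.$$

By (6),

$$\Lambda h+DK<2DK=\frac{8(\Lambda+1)K^2}\gamma\le\frac{\gamma\rho}2.\tag{7}$$

**The variables in $U_1$.** Define $\varphi=x_z$ if $z$ is nonbasic, and $\varphi=\sum_{j\in U_1\cap N}G_{zj}x_j$ if $z$ is basic. In both cases $(x_{U_1},\varphi)\in W_{U_1\cup\{z\}}$. Apply Lemma 4.1 to $U_1\cup\{z\}$, and change signs of variables in $U_1$ so that $f_j,g_j>0$ there. Orthogonality gives

$$\varphi=\sum_{j\in U_1}g_jx_j.\tag{8}$$

Each $j\in U_1$ receives the cost $c_j=g_j$ and the single bound $x_j\ge0$.

**The variables in the tree.** If $z$ is nonbasic, give it zero cost and no bounds, and put $F=T$. If $z$ is basic, put $F=T\cup\{z\}$. In both cases $F$ is a forest with basic roots. Give these roots an auxiliary parent $0$, and define

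$$x_0=\gamma\rho-\varphi.$$

Write $\pi(k)$ for the parent of $k\in F$. Rescale the variables from the roots downwards, and translate the roots. The equation of each basic $i\in F$ then becomes

$$x_i=x_{\pi(i)}-\sum_{j:\,\pi(j)=i}x_j.\tag{9}$$

Order the children of every vertex. For $k\in F$, let $\nu_k$ be the number of nonbasic vertices in the subtree of $k$, counting $k$ itself if it is nonbasic. Let $\lambda_k$ be the sum of $\nu_{k'}$ over the earlier siblings $k'$ of $k$. Assign the following data.

| Vertex of $F$ | Cost | Lower bound | Upper bound |
|---|---|---|---|
| basic $i$ | $0$ | none | $u_i=\Lambda h+D\lambda_i$ |
| nonbasic $j$, not a last child | $2\eta(1+\lambda_j)$ | $0$ | $D\nu_j$ |
| nonbasic $j$, a last child | $2\eta(1+\lambda_j)$ | $0$ | none |

A *model point with parameter $\mu\in[0,1]$* is a feasible $x$ together with multipliers $s,t\ge0$ such that:

- the multipliers of absent bounds are zero;
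- $c-s+t$ is orthogonal to every direction that preserves the equations;
- for every existing bound, the product of slack and multiplier lies in $[\gamma\mu,\mu/\gamma]$.

Since $h\eta=1/\gamma$, every existing bound satisfies

$$\text{slack}>h\ \Rightarrow\ \text{multiplier}<\eta,\qquad \text{multiplier}>\eta\ \Rightarrow\ \text{slack}<h.\tag{10}$$

For $j=0$ and for nonbasic $j\in F$, put $V_j=\sum_{i:\,\pi(i)=j}t_i\ge0$.

Let $j\in F$ be nonbasic. Raising $x_j$ and its children by one, while lowering its parent by one, preserves the equations. Hence

$$t_{\pi(j)}=c_j-s_j+t_j+V_j.\tag{11}$$

The following lemma shows that $x_0$ crosses a long interval when $\mu$ decreases by a constant factor.

**Lemma 4.5.** *At every model point, $V_j\le2\eta(\nu_j-1)$ for all nonbasic $j\in F$. Moreover, $x_0\le0$ if $\mu=1$, and $x_0>\Lambda h+DK$ if $\mu\le\gamma^2/4$.*

**Proof.** We prove $t_i\le2\eta\nu_i$ for basic $i\in F$ by induction from the leaves. Let $j$ be the last child of $i$. Then $t_j=0$, and the induction hypothesis gives $V_j\le2\eta(\nu_j-1)$. By (11),

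$$t_i\le2\eta(1+\lambda_j)+2\eta(\nu_j-1)=2\eta\nu_i.$$

Summing over children proves the first assertion. It also gives $V_0\le2\eta K=1/2$.

Consider the direction that equals $x_{U_1}$ on $U_1$, equals $-\varphi$ on the roots of $F$, and vanishes on the rest of $F$. If $z$ is nonbasic, give it the entry $\varphi$. This direction preserves the equations. Orthogonality and (8) yield

$$\sum_{j\in U_1}x_js_j=\varphi\,(1-V_0).$$

Therefore $\gamma\rho\mu\le\varphi\le2\rho\mu/\gamma$. For $\mu=1$ we obtain $x_0\le0$. For $\mu\le\gamma^2/4$ we obtain $x_0\ge\gamma\rho/2$, and (7) applies. ∎

List the nonbasic vertices of $F$ as $j_1,\dots,j_K$ in depth-first order, with parents before children. Call such a vertex *active* if $x_j>h$, and *full* if $x_j>\Lambda h$. A full vertex is active. These vertices are the switches, and the next lemma shows that they turn on in order.

**Lemma 4.6.** *At every model point:*

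1. *if $j_1$ is active, then $x_0>0$;*
2. *if $j_{k+1}$ is active, then $j_k$ is full;*
3. *if $x_0>\Lambda h+DK$, then $j_K$ is full.*

**Proof.** We first prove two implications by simultaneous induction from the leaves.

(a) If $j\in F$ is nonbasic and $x_j>D\nu_j-h$, then the last nonbasic vertex in its subtree is full.

(b) If $i\in F$ is basic and $x_{\pi(i)}>u_i+D\nu_i$, then the last nonbasic vertex in its subtree is full.

For a leaf $j$, (a) holds because $D-h=\Lambda h$. Otherwise the last child $i$ of $j$ satisfies

$$u_i+D\nu_i=\Lambda h+D(\nu_j-1)=D\nu_j-h,$$

so (a) follows from (b) for $i$. To prove (b), let $j$ be the last child of $i$. By (9) and the upper bounds,

$$x_j\ge x_{\pi(i)}-u_i-D\lambda_j>D\nu_j,$$

so (a) applies to $j$.

Assertion 3 is (b) for the last root. For the other assertions, let $j$ be active, with parent $i$. By (10), $s_j<\eta$. Hence (11) gives

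$$t_i>c_j-\eta\ge\eta.$$

Suppose first that $j$ has an immediately preceding sibling $j'$. Then $c_j-c_{j'}=2\eta\nu_{j'}$. Equation (11) for $j'$ and Lemma 4.5 imply

$$t_{j'}\ge t_i-c_{j'}-V_{j'}>2\eta\nu_{j'}-\eta-2\eta(\nu_{j'}-1)=\eta.$$

By (10), $x_{j'}>D\nu_{j'}-h$. By (a), the predecessor of $j$ in the list is full.

Suppose next that $j$ is the first child of $i$. Since $t_i>\eta$, we have $x_i>u_i-h$. Equation (9) gives $x_{\pi(i)}\ge x_i+x_j>u_i$. There are three cases.

- If $i$ has an immediately preceding sibling $i'$, then $u_i=u_{i'}+D\nu_{i'}$. By (b), the predecessor of $j$ is full.
- If $i$ is the first child of a nonbasic vertex of $F$, that vertex is the predecessor of $j$. It is full because $u_i=\Lambda h$.
- If $i$ is the first root, then $j=j_1$ and $x_0>\Lambda h>0$.

This proves assertions 1 and 2. ∎

### 4.3. The number of iterations

It remains to pass from the model to a problem with the whole matrix $A$ and finite bounds.

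**Theorem 4.7.** *Let $A$ be any real $m\times n$ matrix of rank $m<n$, and let $d$ be the largest nullity of one of its blocks. Let $0<\gamma<1$ and $\Lambda\ge1$. There exist $b$, $c$ and finite $l<u$ such that (BLP) is strictly feasible and every terminating run of the prototype, from any point of $\mathcal N(\gamma,1)$, has at least*

$$K=\left\lfloor\frac{\gamma}{4\sqrt{\Lambda+1}}\ \sqrt{\left\lfloor\frac{d}{4\lceil\log_2n\rceil+9}\right\rfloor}\ \right\rfloor$$

*iterations. For fixed $\gamma,\Lambda$ and indecomposable $A$, the number of iterations is therefore $\Omega\big(\sqrt{(n-m)/\log n}\big)$.*

**Proof.** We may assume that $K\ge1$.

*The model.* Consider a sequence of model points whose first parameter is $1$ and whose last parameter is at most $\gamma^2/4$. Suppose that no slack grows by more than the factor $\Lambda$ in one step.

By Lemma 4.6, the active vertices always form an initial segment of $j_1,\dots,j_K$. By Lemmas 4.5 and 4.6, this segment is empty at the start and has length $K$ at the end. If $j_k$ is inactive at one point, then $x_{j_k}\le\Lambda h$ at the next point. So $j_k$ is not full there, and $j_{k+1}$ is inactive. Thus the segment gains at most one vertex per step, and the sequence has at least $K$ steps.

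*Finite bounds.* Keep the substitutions and the data chosen on $U$. For a large number $M$, complete them to an instance of (BLP) as follows:

- replace every absent bound on $U$ by $-M$ or $M$;
- give the basic variables outside $U$ zero cost and the bounds $\pm M$;
- give the nonbasic variables outside $U$ zero cost and the bounds $\pm1/M$.

Define $x^\circ$ by $x^\circ_{U_1}=\gamma\rho f_{U_1}$ and $\varphi=\gamma\rho$, by $x^\circ_j=h/2$ for nonbasic $j\in F$, and by $x^\circ_j=0$ for nonbasic $j\notin U$. The equations determine the other entries. Then $x_0^\circ=0$, and (9) gives $x_i^\circ\le h/2<u_i$ for basic $i\in F$. The vector $x^\circ$ does not depend on $M$, and it is strictly feasible when $M$ is large.

For any point of $\mathcal N(\gamma,\mu)$ with $\mu\le1$, relation (1) gives $c^T(x-x^\circ)=\bar s^T(\bar x-\bar x^\circ)$. Hence

$$c^Tx+\bar s^T\bar x^\circ\le c^Tx^\circ+2n/\gamma.\tag{12}$$

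Every term on the left is nonnegative, and the right side is independent of $M$. The variables with positive cost are therefore bounded uniformly in $M$. These are the variables in $U_1$ and the nonbasic variables in $F$. If $z$ is nonbasic, (8) holds up to $O(1/M)$ and bounds $x_z$. Thus all nonbasic variables, and consequently all of $x$, are uniformly bounded.

By (12), the multipliers of the model's own bounds are also uniformly bounded, and the multipliers of the bounds $\pm M$ are $O(1/M)$.

*Passing to the limit.* Suppose that runs with fewer than $K$ iterations exist for arbitrarily large $M$. Pass to a subsequence along which their length is constant and, at each iteration, $x$, $\mu$ and the multipliers on $U$ converge.

The nonbasic variables outside $U$ tend to zero, so each limit satisfies the equations of the model. For nonbasic $j\in U$, relation (1) reads

$$(c-s+t)_j+\sum_{i\in B}G_{ij}(c-s+t)_i=0,$$

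with $G$ taken in the rescaled variables. The terms with $i\notin U$ tend to zero, so each limit satisfies the orthogonality condition of the model. The bounds on the products and on the growth of slacks are preserved in the limit.

We obtain a sequence of model points with fewer than $K$ steps, which is impossible. Hence every sufficiently large $M$ gives the required instance. Undoing the substitutions restores the matrix $A$. ∎

**Remark 4.8.** The short-step method of [18, Chapter 5] can be applied to all blocks simultaneously, with $\mu_+=(1-0.4/\sqrt{2n_*})\mu$. Started at the $1$-center, it keeps $\|\bar x\bar s-\mu e\|_2\le0.4\mu$ on each block. By Lemma 3.1, it is a run of the prototype whenever $\gamma\le3/5$ and $\Lambda\ge3$.

For such fixed parameters, take the shortest run from the $1$-center and the worst data for the given $A$. Its length lies between

$$\Omega\big(\sqrt{d/\log n}\big)\qquad\text{and}\qquad O\big(\sqrt{n_*}\big).$$

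When $d=\Omega(n_*)$, the two bounds differ by a factor $O(\sqrt{\log n})$.

### 4.4. One full-Newton step in standard form

We now turn to (LP). At a $\mu$-center all coordinates of $v$ are equal, also after the update $\mu_+=(1-\theta)\mu$. Every direction defined by a univariate function $p$ then satisfies

$$s\Delta x+x\Delta s=-\omega\,xs\tag{13}$$

for a scalar $\omega$. The full step multiplies the duality gap by $1-\omega$. The next theorem locates the largest safe value of $\omega$ for every matrix.

**Theorem 4.9.** *Let $A$ have rank $m<n$, let $n_*$ be the size of its largest block, and let $\omega>0$.*

1. *If $\omega<2/(1+\sqrt{n_*})$, the full step (13) is strictly feasible from every center of every instance of (LP) with matrix $A$.*
2. *If $\omega>2/\big(1+\sqrt{(n_*+1)/2}\big)$, there are $b,c$ and a center from which the full step produces a negative coordinate.*

**Proof.** Let $X=\operatorname{diag}(x)$, and let $H$ be the orthogonal reflection that fixes $X^{-1}\ker A$ and negates its orthogonal complement. At a center, $\Delta x/x$ lies in the first space and $\Delta s/s$ in the second. By (13),

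$$\frac{\Delta x}x=-\frac\omega2(e+He),\qquad \frac{\Delta s}s=-\frac\omega2(e-He).$$

The smallest coordinate of $(x_+/x,\ s_+/s)$ is therefore $1-\omega(1+\|He\|_\infty)/2$. Each row of $H$ is a unit vector supported on one block. Hence $\|He\|_\infty\le\sqrt{n_*}$, which proves assertion 1.

Every $x>0$ is a $1$-center for $b=Ax$ and $c=e/x$. For assertion 2 it thus suffices to prove

$$\sup_{x>0}\|He\|_\infty\ge\sqrt{(n_*+1)/2}.$$

This is clear if $n_*=1$. Otherwise let $U$ be a largest block, choose $z\in U$, and take $f^0,g^0$ from Lemma 4.1. Let $\varepsilon_j$ be the sign of $f_j^0$. The set

$$\{f\in W_U:\ f_z=1,\ \varepsilon_jf_j>0\text{ for }j\ne z\}$$

is nonempty. It is bounded because $\sum_{j\ne z}g_j^0f_j=1$ and every term is positive.

Given positive weights $w_j$, $j\ne z$, with sum $1$, maximize $\sum_jw_j\log|f_j|$ on this set. The optimality condition provides $g\in W_U^\perp$ with $f_jg_j=w_j$ for $j\ne z$. Orthogonality to $f$ gives $g_z=-1$.

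Extend $f$ and $g$ by zero. Put $x_j=\sqrt{f_j/g_j}$ on $U\setminus\{z\}$, put $x_z=1/a$ with $a>0$, and put $x_j=1$ elsewhere. Then

$$X^{-1}f-Xg=(a+1/a)\,e_z,$$

where $e_z$ is the $z$-th unit vector. The reflection $H$ maps this vector to $X^{-1}f+Xg$. Since $H$ is symmetric,

$$(He)_z=\frac{a-1/a}{a+1/a}+\frac2{a+1/a}\sum_{j\in U\setminus\{z\}}\varepsilon_j\sqrt{w_j}.$$

As $a$ varies, the pair of fractions runs through the open upper half of the unit circle. Hence

$$\sup_{a>0}|(He)_z|=\sqrt{1+\Big(\sum_j\varepsilon_j\sqrt{w_j}\Big)^2}.$$

Some $k\ge(n_*-1)/2$ of the signs $\varepsilon_j$ agree. Let $w$ tend to the uniform distribution on these indices. The last expression tends to $\sqrt{1+k}\ge\sqrt{(n_*+1)/2}$. ∎

## 5. Examples

The following examples are consequences of the theorems and involve no numerical experiments.

### 5.1. A fixed update parameter

**Example 5.1.** For the direction (3) at a center, we have

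$$\omega=\frac87\cdot\frac{1-(1-\theta)^{7/8}}{2-(1-\theta)^{7/8}}<\frac47.$$

The value $\theta=0.7$ used in [19] gives $\omega>0.45>2/(1+\sqrt{12})$. By Theorem 4.9, every matrix with a block of at least 23 columns has data $b,c$ and a center from which this step is infeasible.

### 5.2. Examples with variable size

**Example 5.2 (Cube).** The variable-size test of [19] has $A=[\,I\ \ I\,]$, so $n_*=2$. Since $4/7<2/(1+\sqrt2)$, the step of Example 5.1 is safe from every center, for every $\theta$ and every dimension. Now add one equation that fixes $x_1+\dots+x_{n/2}$. For $n\ge4$ the new matrix is indecomposable, and the safe value of $\omega$ drops to $\Theta(1/\sqrt n)$.

**Example 5.3 (Networks).** Take any orientation of a loopless 2-connected graph with $n$ edges and $m+1$ nodes. Its incidence matrix, with one row removed, is indecomposable [14]. If all degrees are at least three, then $n-m>n/3$. Every such graph therefore has demands, costs and capacities for which the prototype, with fixed $\gamma,\Lambda$, needs $\Omega(\sqrt{n/\log n})$ iterations on the minimum-cost flow problem. The same holds for square grids, where $n-m$ is about $n/2$.

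## 6. Conclusion

For bounded-variable linear programs, we proved a lower bound of order $\sqrt{(n-m)/\log n}$ on every indecomposable constraint matrix. It holds for all methods that stay in a neighbourhood of constant width and enlarge slacks by a bounded factor per step. When $n-m=\Omega(n)$, neither the search direction nor the structure of such a matrix can improve the worst-case exponent of these methods. In standard form, the size of the largest block determines the safe full-Newton step from a center within a factor $\sqrt2$.

Theorem 4.7 concerns one constant-factor reduction of $\mu$, and it gives no estimate for the size of the data. We leave open whether the factor $\sqrt{\log n}$, which enters only through Lemma 4.2, can be removed. We also leave open which matrices admit a comparable many-step bound in standard form.
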